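# Generic Subspace Consensus: A Minimum Spanning Tree Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the number of dimensions on which the agents of a matrix-weighted network agree when only the graph and the ranks of the edge weights are known. The network is connected, undirected and time-invariant, the states lie in $\mathbb R^d$, and the weights are positive semi-definite. Each edge receives an integer label, obtained from the graph and the ranks by packing forests. For generic weights of the given ranks, we prove that the largest subspace on which all agents reach consensus has dimension $\max\{0,d-\tau\}$, where $\tau$ is the length of a minimum spanning tree under these labels. This gives a necessary and sufficient graph condition for generic subspace consensus. It can be checked in deterministic polynomial time and needs no common basis of the edge null spaces. The formula extends to weights whose rank-one terms are generic within members of a fixed chain of subspaces. Agreement within a prescribed group of agents behaves differently. With $d$ part of the input, we show that deciding whether a group generically agrees in some direction is polynomial-time equivalent to symbolic determinant identity testing.

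**Index Terms:** Matrix-weighted networks, subspace consensus, generic properties, minimum spanning tree, forest packing.

## I. Introduction

For scalar-weighted undirected networks, consensus can be read from the graph. The agents converge to a common value exactly when the graph is connected, whatever the positive weights are [1]. Much of the usefulness of the theory comes from this independence of the numerical weights.

When agents hold vector states, an edge may transmit only some linear combinations of a relative state. Its weight is then a positive semi-definite matrix, and connectivity no longer decides the outcome [2], [3]. Graph conditions for such networks have been formulated through positive definite spanning trees, null spaces of paths, and balancing sets [3], [4]. These conditions concern agreement in every dimension.

Pan, Chen, Gong and Shao [5] recently introduced *subspace consensus*, in which the agents agree after projection onto a subspace $\mathbb V$. They asked how the topology and the weights determine the subspaces on which this happens. Their answer is a spanning tree condition in a *limiting constraint network*, built by repeatedly adding and intersecting null spaces along paths. The condition is always sufficient. Its necessity is obtained under the assumption that all edge null spaces are spanned by subsets of one linearly independent set. Three distinct lines in a plane already violate this assumption, and without it the condition can miss the entire consensus subspace (Example 1).

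We study the question for generic weights of prescribed ranks, in the spirit of structural controllability and of the generic dimension of the controllable subspace [6], [7]. The closest earlier results belong to rigidity theory. The theorems of Tay and Whiteley [8], [9] give the generic rank of the Laplacian by packing forests; see [10], [11] for extensions. They therefore decide generic full consensus, and they give the number of dimensions on which *two* agents agree. Subspace consensus concerns the intersection of all these pairwise agreement spaces. Those spaces depend on the same weights and need not be in general position, so a rank count for each pair gives only a bound on their intersection.

*Contribution Statement:* We determine the dimension of this intersection for connected undirected networks with generic weights of given ranks. Label each edge by the number of dimensions on which its endpoints disagree, as given by the Tay–Whiteley count. Theorem 1 shows that the maximal consensus subspace satisfies
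$$
\dim\mathbb V_{\max}=\max\{0,\ d-\text{length of a minimum spanning tree}\}.
$$
Any agreement beyond this dimension can be destroyed by an arbitrarily small rank-preserving perturbation. It also follows that generic agreement of $n$ agents on $k\ge1$ dimensions needs total edge rank at least $d(n-2)+k$, and this bound is sharp. Theorem 2 extends the formula to weights that are generic relative to a chain of subspaces, which covers designs aimed at a prescribed $\mathbb V$. Theorem 3 shows that the participation of all agents matters. For a prescribed group, with $d$ part of the input, deciding generic agreement in some direction is equivalent to symbolic determinant identity testing.

Section II fixes the notation, and Section III formulates the problem. Section IV contains the results and their proofs. Section V concludes.

## II. Notation and Preliminaries

### A. Notations

Write $\underline n=\{1,\dots,n\}$. The $\alpha$-th entry of a vector $x$ is $[x]_\alpha$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$. The orthogonal projection onto a subspace $\mathbb V$ is $\mathrm P_{\mathbb V}$. We put $\mathbb F_m=\mathbf{span}\{\mathbf e_1,\dots,\mathbf e_m\}$ and $\mathrm P_m=\mathrm P_{\mathbb F_m}$. Spaces of matrices carry the trace inner product.

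A property of a parameter in a real vector space holds *generically* if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure. We use two standard facts about a matrix with polynomial entries. It attains its maximal rank generically. Near a point of maximal rank, the orthogonal projection onto its null space depends smoothly on the parameter.

### B. Matrix-Weighted Networks

A matrix-weighted network $\mathcal G=(\mathcal V,\mathcal E,A)$ is a connected simple undirected graph on $\mathcal V=\underline n$, $n\ge2$, with a positive semi-definite weight $A_e=A_{ij}=A_{ji}\in\mathbb R^{d\times d}$ on each edge $e=(i,j)$. A weight of rank $r_e\in\underline d$ can be written as
$$
A_e=\sum_{b\in\mathcal B_e}a_ba_b^\top,\qquad a_b\in\mathbb R^d,\quad|\mathcal B_e|=r_e. \tag{1}
$$
We call each $b$ a *channel*. The set $\mathcal B$ of all channels is a multigraph on $\mathcal V$. A *forest* is a set of channels without a cycle, where two channels on the same edge count as a cycle.

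To allow weights that are adapted to given subspaces, each channel has a *level* $\lambda_b\in\underline d$, and we require $a_b\in\mathbb F_{\lambda_b}$. Any chain of subspaces can be brought to this form by an orthogonal change of coordinates. The graph, the numbers $r_e$ and the levels are fixed. Genericity refers to the parameter
$$a=(a_b)_{b\in\mathcal B}\in\prod_{b\in\mathcal B}\mathbb F_{\lambda_b}.$$

The channels are *unrestricted* if all levels equal $d$. This is our main case. Then $A_e$ generically has rank $r_e$, and (1) produces every positive semi-definite matrix of that rank.

## III. Motivation and Problem Formulation

The agents follow the protocol
$$
\dot x_i=\sum_{j:(i,j)\in\mathcal E}A_{ij}(x_j-x_i),\qquad i\in\mathcal V, \tag{2}
$$
or $\dot x=-Lx$, where $L$ is the matrix-valued Laplacian. Since $L$ is symmetric and $x^\top Lx$ is the sum of $(x_i-x_j)^\top A_{ij}(x_i-x_j)$ over the edges, the steady states have the following description.

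**Lemma 1** ([3]). *Every solution of (2) converges to the orthogonal projection of $x(0)$ onto $\mathbf{null}(L)$. Moreover, $x\in\mathbf{null}(L)$ if and only if $x_i-x_j\in\mathbf{null}(A_{ij})$ for every edge.*

It is convenient to record relative states in the matrix
$$X=[\,x_1-x_n,\ \dots,\ x_{n-1}-x_n\,]\in\mathbb R^{d\times(n-1)}.$$
Define $w_{ij}\in\mathbb R^{n-1}$ by the identity $Xw_{ij}=x_i-x_j$. Orient the edges arbitrarily, and put $w_b=w_e=w_{ij}$ for each channel $b$ on $e=(i,j)$. A set of channels is a forest exactly when its vectors $w_b$ are linearly independent. The relative steady states form the space
$$
\mathbb K=\{X: a_b^\top Xw_b=0\ \text{for all } b\in\mathcal B\},\qquad
\mathbb K^\perp=\mathbf{span}\{a_bw_b^\top:b\in\mathcal B\}. \tag{3}
$$
In particular, $\operatorname{rank}L=\dim\mathbb K^\perp$.

**Definition 1** ([5]). The network achieves *subspace consensus on* $\mathbb V$ if $\mathrm P_{\mathbb V}(x_i(t)-x_j(t))\to0$ for all agents $i,j$ and all initial states.

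By Lemma 1, this holds exactly when $\mathbb V$ lies in the *maximal consensus subspace*
$$
\mathbb V_{\max}=\{\xi\in\mathbb R^d: X^\top\xi=0\ \text{for all }X\in\mathbb K\}.
$$
Let $T_e=\{Xw_e:X\in\mathbb K\}$ be the space of steady-state differences across $e$. The vectors $w_e$ of any spanning tree $\mathcal T$ form a basis, so
$$
\mathbb V_{\max}^\perp=\sum_{e\in\mathcal T}T_e. \tag{4}
$$

The limiting constraint network of [5] bounds $T_e$ from above. It starts from $\mathbf{null}(A_e)$ and repeatedly intersects the space on $e$ with the sum of the spaces along each path joining the ends of $e$. The limits satisfy $T_e^*\supseteq T_e$, and consensus is certified on $(\sum_{e\in\mathcal T}T_e^*)^\perp$.

**Example 1.** Take the complete graph on four agents with $d=5$. Give the edges $(1,2)$ and $(3,4)$ rank $3$, give the other four edges rank $2$, and choose the weights generically. The null spaces of two adjacent edges have total dimension at least $5$, so they span $\mathbb R^5$. Hence $T_e^*=\mathbf{null}(A_e)$ for every edge, and the limiting constraint network certifies only the zero subspace. We will see that the agents nevertheless agree on a plane.

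Our problem is to find the generic value of $\dim\mathbb V_{\max}$ from the graph and the ranks.

## IV. Main Results

We begin with the known count of steady states. A *packing* is a family of disjoint forests $F_1,\dots,F_d\subseteq\mathcal B$ in which $F_\alpha$ uses only channels of level at least $\alpha$. Let $\rho(\mathcal B)$ be the largest number of channels in a packing. A maximum packing can be found in polynomial time by the matroid union algorithm [12, Ch. 42].

The next lemma is the Tay–Whiteley count [8], [9]. We include the usual proof to show that levels do not affect it.

**Lemma 2.** *For any finite set of channels, $\dim\mathbb K^\perp\le\rho(\mathcal B)$, with equality generically.*

*Proof.* Regard each $a_bw_b^\top$ as a row vector made of the $d$ blocks $[a_b]_\alpha w_b^\top$. An independent set of rows has a nonzero maximal minor. Laplace expansion of this minor along the blocks partitions the rows into sets $F_\alpha$ such that the vectors $[a_b]_\alpha w_b$, $b\in F_\alpha$, are independent. These sets form a packing.

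Conversely, given a maximum packing, the choice $a_b=\mathbf e_\alpha$ for $b\in F_\alpha$ produces $\rho(\mathcal B)$ independent rows. ∎

**Definition 2.** For $e\in\mathcal E$ and $m\in\underline d$, let $\mathcal B^{e,m}$ be obtained from $\mathcal B$ by adding $m$ channels of level $m$ on $e$. Define
$$
\ell_e^{(m)}=\rho(\mathcal B^{e,m})-\rho(\mathcal B),\qquad
\tau_m=\min_{\mathcal T}\sum_{e\in\mathcal T}\ell_e^{(m)},
$$
where $\mathcal T$ ranges over the spanning trees of the graph. We write $\ell_e=\ell_e^{(d)}$ for the *label* of $e$, and put $\tau=\tau_d$ and $\tau_0=0$.

For unrestricted channels the labels have a closed form. Given a partition $\mathcal P$ of the agents, let
$$
\varphi(\mathcal P)=d(|\mathcal P|-1)-\sum_{e\text{ joining different parts}}r_e .
$$
The Tutte–Nash-Williams formula [12, Ch. 51] states that $d(n-1)-\rho(\mathcal B)=\max_{\mathcal P}\varphi(\mathcal P)$. After $d$ channels are added on $e$, merging the parts that contain its ends cannot decrease $\varphi$. Therefore
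$$
\ell_e=\max_{\mathcal P}\varphi(\mathcal P)-\max_{\mathcal P:\ e\text{ lies within a part}}\varphi(\mathcal P). \tag{5}
$$

**Lemma 3.** *Generically, $\dim\mathrm P_mT_e=\ell_e^{(m)}$ for all $e$ and $m$.*

*Proof.* Give the added channels the vectors $\mathbf e_1,\dots,\mathbf e_m$. Then $\mathbb K$ shrinks to the kernel of the map $X\mapsto\mathrm P_mXw_e$ on $\mathbb K$, so $\dim\mathbb K^\perp$ grows by $\dim\mathrm P_mT_e$. No other choice of added vectors in $\mathbb F_m$ gives a larger span in (3). By Lemma 2, the dimensions before and after the addition are thus generically $\rho(\mathcal B)$ and $\rho(\mathcal B^{e,m})$. ∎

Equation (4) now gives $\dim\mathbb V_{\max}\ge d-\tau$. The main task is to prove that no further agreement occurs.

The idea is that a generic consensus direction must survive every small change of a channel. Its derivative is another linear functional on the states, whose values on $\mathbb K$ can be computed exactly. Differentiating an identity at a generic point is a familiar device in rigidity theory; see, for example, [13].

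**Lemma 4.** *For generic $a$, the following holds for every $m\in\underline d$ and every $\xi\in\mathbb V_{\max}\cap\mathbb F_m$. There are vectors $c_b\in\mathbb R^{n-1}$, $b\in\mathcal B$, such that:*

*1) For every $\alpha\in\underline d$,*
$$
[\xi]_\alpha I_{n-1}=\sum_{b\in\mathcal B}[a_b]_\alpha\,w_bc_b^\top. \tag{6}
$$

*2) For every channel $b$ and every $\delta\in\mathbb F_{\lambda_b}$, there is $\eta\in\mathbb F_m$ with*
$$
X^\top\eta=(\delta^\top Xw_b)\,c_b\qquad\text{for all }X\in\mathbb K. \tag{7}
$$

*Proof.* A vector $\xi$ lies in $\mathbb V_{\max}$ if and only if $\xi w^\top\in\mathbb K^\perp$ for all $w\in\mathbb R^{n-1}$. Apply (3) to a basis of vectors $w$ and extend linearly. The condition becomes the existence of vectors $c_b$ such that
$$
\xi w^\top=\sum_{b\in\mathcal B}(c_b^\top w)\,a_bw_b^\top\qquad\text{for all }w\in\mathbb R^{n-1}. \tag{8}
$$
The transpose of row $\alpha$ of (8) gives (6).

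For each $m$, regard (8) as a finite homogeneous linear system in the unknowns $\xi\in\mathbb F_m$ and $(c_b)$. Its coefficients are polynomial in $a$. Take $a$ at which all $d$ of these systems have maximal rank.

Fix a solution at $a$, a channel $b$ and $\delta\in\mathbb F_{\lambda_b}$. Replace $a_b$ by $a_b+\varepsilon\delta$ and leave the other channels unchanged. Projecting the fixed solution onto the solution space of the perturbed system gives a smooth family of solutions for small $\varepsilon$. Differentiation of (8) at $\varepsilon=0$ yields
$$
\xi' w^\top=(c_b^\top w)\,\delta w_b^\top+\sum_{f\in\mathcal B}\big((c_f')^\top w\big)\,a_fw_f^\top ,
$$
with $\xi'\in\mathbb F_m$. Take the inner product with any $X$ in the unperturbed space $\mathbb K$. The last sum contributes zero, so
$$(\xi')^\top Xw=(c_b^\top w)(\delta^\top Xw_b)$$
for all $w$. This is (7) with $\eta=\xi'$. ∎

Identity (6) selects a spanning tree on which the functionals supplied by (7) are independent.

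**Lemma 5.** *For generic $a$ and every $m\in\underline d$,*
$$
\dim(\mathbb V_{\max}\cap\mathbb F_m)\ge m-\tau_m. \tag{9}
$$
*Equality holds if there are $\xi\in\mathbb V_{\max}\cap\mathbb F_m$ and an index $\alpha$ such that $[\xi]_\alpha\ne0$ and every channel of level at least $\alpha$ has level at least $m$.*

*Proof.* By (4), the space $\mathbb V_{\max}\cap\mathbb F_m$ is the orthogonal complement in $\mathbb F_m$ of $\sum_{e\in\mathcal T}\mathrm P_mT_e$, for any spanning tree $\mathcal T$. Lemma 3, applied to a tree attaining $\tau_m$, gives (9).

Now let $\xi$ and $\alpha$ be as stated, and take the vectors $c_b$ from Lemma 4. The Cauchy–Binet formula applied to (6) gives
$$
0\ne[\xi]_\alpha^{\,n-1}
=\sum_{\substack{F\subseteq\mathcal B\\|F|=n-1}}
\Big(\prod_{b\in F}[a_b]_\alpha\Big)\det[w_b]_{b\in F}\ \det[c_b]_{b\in F}.
$$
Choose $F$ whose term is nonzero. The three factors show, in turn, that:

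- every channel in $F$ has level at least $\alpha$, and hence at least $m$;
- the edges $e(b)$ carrying the channels $b\in F$ form a spanning tree;
- the vectors $c_b$, $b\in F$, are linearly independent.

Let $\Psi$ send $\eta\in\mathbb F_m$ to the linear map $X\mapsto X^\top\eta$ on $\mathbb K$. Its kernel is $\mathbb V_{\max}\cap\mathbb F_m$. By (7) and linearity, its range contains every map
$$
X\longmapsto\sum_{b\in F}(\delta_b^\top Xw_b)\,c_b,\qquad
\delta_b\in\mathrm P_mT_{e(b)}\subseteq\mathbb F_{\lambda_b}. \tag{10}
$$

Suppose that such a map vanishes on $\mathbb K$. Independence of the $c_b$ gives $\delta_b\perp T_{e(b)}$ for each $b\in F$. Since $\delta_b\in\mathbb F_m$, it follows that $\delta_b\perp\mathrm P_mT_{e(b)}$, and so $\delta_b=0$. Thus (10) depends injectively on $(\delta_b)_{b\in F}$, and
$$
m-\dim(\mathbb V_{\max}\cap\mathbb F_m)=\operatorname{rank}\Psi\ \ge\ \sum_{b\in F}\ell^{(m)}_{e(b)}\ \ge\ \tau_m .
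$$
Together with (9), this proves equality. ∎

We can now state the main result.

**Theorem 1.** *Fix a connected graph and ranks $r_e\in\underline d$, with unrestricted channels. For generic weights,*
$$
\dim\mathbb V_{\max}=\kappa:=\max\Big\{0,\ d-\min_{\mathcal T}\sum_{e\in\mathcal T}\ell_e\Big\}, \tag{11}
$$
*where the labels are given by (5). In particular, for $k\in\underline d$ the following are equivalent.*

*1) For generic weights, the network achieves subspace consensus on some $k$-dimensional subspace.*

*2) The graph has a spanning tree whose labels sum to at most $d-k$.*

*If $\tau\le d$, then generically*
$$
\mathbb R^d=\mathbb V_{\max}\oplus\bigoplus_{e\in\mathcal T}T_e \tag{12}
$$
*for every minimum spanning tree $\mathcal T$. The number $\kappa$ can be computed deterministically in time polynomial in $n$ and $d$.*

*Proof.* Apply Lemma 5 with $m=d$. If $\mathbb V_{\max}=\{0\}$, then (9) gives $\tau\ge d$, and (11) holds. Otherwise, choose a nonzero $\xi\in\mathbb V_{\max}$ and an index $\alpha$ with $[\xi]_\alpha\ne0$. All channels have level $d$, so equality holds in (9). This proves (11) and the equivalence.

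If $\tau\le d$, then $\dim\mathbb V_{\max}^\perp=\tau=\sum_{e\in\mathcal T}\dim T_e$ for a minimum spanning tree. The sum in (4) is therefore direct, which is (12).

Finally, $\kappa$ is obtained from $|\mathcal E|+1$ maximum packings, each on at most $d(|\mathcal E|+1)$ channels, followed by one minimum spanning tree computation. ∎

**Example 2.** In Example 1 the total rank is $14$. The partition into single agents has $\varphi=15-14=1$. Partitions into two or three parts have $\varphi<0$, and the partition with one part has $\varphi=0$. By (5), every label equals $1$. Hence $\tau=3$ and $\dim\mathbb V_{\max}=2$.

For unequal labels, take a triangle with $d=5$ and ranks $4,3,1$. Formula (5) gives the labels $1,2,2$. The three spanning trees have lengths $3,3,4$, so $\dim\mathbb V_{\max}=2$. All three trees give the same space in (4), but only the two shortest give a direct sum.

Theorem 1 also tells us how much agreement is robust for weights that are not generic.

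**Corollary 1.** *Consider any weights of ranks $r_e$, and compute $\kappa$ and $\rho(\mathcal B)$ with unrestricted channels.*

*1) There are arbitrarily close weights of the same ranks for which $\dim\mathbb V_{\max}=\kappa$.*

*2) If $\operatorname{rank}L=\rho(\mathcal B)$, then $\dim\mathbb V_{\max}\ge\kappa$ for the given weights and for all sufficiently close weights of the same ranks.*

*Proof.* Factor the weights as in (1). Part 1) follows because generic parameters are dense.

For part 2), the rank in (3) is maximal at the given parameter. Thus $\mathbb K$ has a basis $X_1,\dots,X_q$ that depends continuously on the parameter nearby. The space $\mathbb V_{\max}^\perp$ is the range of $[X_1,\dots,X_q]$. The rank of this matrix at the given parameter is at most its rank at nearby generic parameters, which is $d-\kappa$. The hypothesis on $L$ persists under small rank-preserving changes of the weights, because $\rho(\mathcal B)$ is the largest possible rank. ∎

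**Remark 1.** The position of $\mathbb V_{\max}$ depends on the weights. By (8), replacing every $a_b$ by $Qa_b$, with $Q$ invertible, replaces $\mathbb V_{\max}$ by $Q\mathbb V_{\max}$. It also preserves $\operatorname{rank}L$. Hence every subspace of dimension $\kappa$ is the maximal consensus subspace of some weights satisfying part 2) of Corollary 1.

**Corollary 2.** *Let $k\in\underline d$. If generic weights with unrestricted channels achieve consensus on a $k$-dimensional subspace, then generically $\dim\mathbf{null}(L)\le2d-k$, and*
$$
\sum_{e\in\mathcal E}r_e\ge d(n-2)+k. \tag{13}
$$
*For all $n$, $d$ and $k$, some network attains equality in (13).*

*Proof.* A relative state is determined by its differences along a minimum spanning tree, so $\dim\mathbb K\le\tau$. Theorem 1 gives $\tau\le d-k$. Both bounds now follow from
$$\dim\mathbf{null}(L)=d+\dim\mathbb K,\qquad \dim\mathbb K\ge d(n-1)-\sum_er_e.$$
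A tree with one edge of rank $k$ and all other edges of rank $d$ attains equality. ∎

**Remark 2.** A tree whose weights all have the same $k$-dimensional row space achieves agreement on that space with total rank $k(n-1)$. This saving depends on exact alignment. By (13), generic agreement in even one direction needs a total rank within $d-1$ of the value $d(n-1)$ needed for full consensus.

A designer may be able to enforce some alignment, for instance by confining certain channels to a target subspace. The next theorem gives the exact outcome when the confining subspaces form a chain.

**Theorem 2.** *Fix a connected graph and channels of arbitrary levels. For generic $a$ and every $k\in\underline d$,*
$$
\dim(\mathbb V_{\max}\cap\mathbb F_k)=\max_{0\le m\le k}\,(m-\tau_m). \tag{14}
$$
*The case $k=d$ gives $\dim\mathbb V_{\max}$. The network generically achieves subspace consensus on $\mathbb F_k$ if and only if the edges with $\ell_e^{(k)}=0$ contain a spanning tree.*

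*Proof.* Since $\mathbb F_m\subseteq\mathbb F_k$ for $m\le k$, inequality (9) shows that the left side of (14) is at least the right side. If the left side is zero, the term $m=0$ gives equality.

Otherwise, let $m\le k$ be the least index with $\mathbb V_{\max}\cap\mathbb F_k\subseteq\mathbb F_m$. Then $\mathbb V_{\max}\cap\mathbb F_k=\mathbb V_{\max}\cap\mathbb F_m$, and this space contains a vector $\xi$ with $[\xi]_m\ne0$. Lemma 5 with $\alpha=m$ shows that its dimension is $m-\tau_m$.

The right side of (14) equals $k$ exactly when $\tau_k=0$, which gives the last assertion. ∎

We finally turn to agreement within a group $\mathcal S\subseteq\mathcal V$, again with unrestricted channels. Put
$$
\mathbb V_{\mathcal S}=\{\xi:\xi^\top(x_i-x_j)=0\ \text{for all }i,j\in\mathcal S\text{ and }x\in\mathbf{null}(L)\}.
$$
The Tay–Whiteley count handles $|\mathcal S|=2$, and Theorem 1 handles $\mathcal S=\mathcal V$. One might expect a similar rule for every group. We show that the general case contains an arbitrary symbolic rank problem.

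*Symbolic determinant identity testing* (SDIT) asks whether $\det M(z)$ is the zero polynomial, where
$$M(z)=M_0+z_1M_1+\dots+z_pM_p,\qquad p\ge1,$$
and the $M_l$ are square integer matrices. The problem goes back to Edmonds. It has a fast randomized algorithm, but no deterministic polynomial-time algorithm is known; see [14].

We first encode $M(z)$ by incidences, in the manner of von Staudt's constructions. An *incidence system* has a finite set $\mathcal S$ of points, a base point $s_0\in\mathcal S$, and a finite set $\mathcal H$ of planes. Each plane $v$ has a nonempty proper subset $\mathcal S_v\subset\mathcal S$ and a nonempty *pattern* $J_v\subseteq\underline3$.

A *normal matrix* is a matrix $\Gamma\in\mathbb R^{3\times\mathcal H}$ whose column $\gamma_v$ vanishes outside $J_v$. Let $\mathbb Y(\Gamma)$ be the space of families $(y_s)_{s\in\mathcal S}$ in $\mathbb R^3$ such that $y_{s_0}=0$ and, for each $v$, the number $\gamma_v^\top y_s$ is the same for all $s\in\mathcal S_v$.

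**Lemma 6.** *From $M(z)$ one can construct in polynomial time an incidence system such that the generic dimension of $\mathbb Y(\Gamma)$ equals the generic nullity of $M(z)$. Each of the patterns $\{1\},\{2\},\{3\}$ occurs in it.*

*Proof.* Rewrite $M(z)\theta=0$ using only equations of the forms
$$
\text{(i) }\ \theta_i+\theta_j=\theta_k,\qquad\text{(ii) }\ z_l\theta_i=\theta_j,
$$
where indices may coincide. To do so, introduce an unknown for each product of a variable $z_l$ with an original unknown, and one for each partial sum. Form integer multiples by doubling and adding. The equation $\theta_i+\theta_i=\theta_i$ sets an unknown to zero, and an equation (i) with a zero unknown on the right produces a negative. Finally, set each row total to zero. All new unknowns are determined by the old ones. Thus, for every $z$, the solution space is isomorphic to $\mathbf{null}(M(z))$.

The points are $s_0$, two points $P_i,Q_i$ for each unknown, and one point $R_q$ for each equation $q$. To *tie* two points in coordinate $\alpha$ means to add a plane with pattern $\{\alpha\}$ containing just those points. Add the following planes.

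- For each $i$, tie $P_i$ to $s_0$ in coordinate $2$, $Q_i$ to $s_0$ in coordinate $1$, and $P_i$ to $Q_i$ in coordinate $3$.
- For each equation $q$, tie $R_q$ to $P_i$, $Q_j$ and $P_k$ in coordinates $1$, $2$ and $3$, respectively. For type (ii), take $k=i$.
- A plane $v_0$ with pattern $\{1,2,3\}$ contains $s_0$, all $P_i$ and $Q_i$, and all $R_q$ of type (i).
- For each $l\in\underline p$, a plane $v_l$ with pattern $\{1,2\}$ contains $s_0$ and all $R_q$ whose equation involves $z_l$.

Every plane misses some point. For generic $\Gamma$, rescale the three coordinates so that the equation of $v_0$ is $[y]_1+[y]_2=[y]_3$. The equation of $v_l$ becomes $z_l[y]_1=[y]_2$, with
$$
z_l=-\frac{[\gamma_{v_l}]_1[\gamma_{v_0}]_2}{[\gamma_{v_l}]_2[\gamma_{v_0}]_1}.
$$
These ratios take arbitrary nonzero values independently, so generic $\Gamma$ gives generic $z$.

The ties, together with the incidences of $P_i$ and $Q_i$ with $v_0$, say exactly that
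$$
y_{P_i}=(\theta_i,0,\theta_i),\qquad y_{Q_i}=(0,\theta_i,\theta_i),\qquad y_{R_q}=(\theta_i,\theta_j,\theta_k)
$$
for some scalars $\theta_i$. The remaining incidences are the equations (i) and (ii). ∎

**Theorem 3.** *From $M(z)$ one can construct in polynomial time a dimension $d$, a connected graph with edge ranks, and a group $\mathcal S$, such that for unrestricted channels the generic dimension of $\mathbb V_{\mathcal S}$ equals the generic nullity of $M(z)$. With $d$ given in unary as part of the input, deciding whether generically $\mathbb V_{\mathcal S}\ne\{0\}$ is polynomial-time equivalent to SDIT.*

*Proof.* **Construction.** Take the incidence system of Lemma 6. Let $d$ be the number of pairs $(s,v)$ with $s\notin\mathcal S_v$. Then $d\ge|\mathcal H|\ge3$.

The agents are a hub $o$, the points $s\in\mathcal S$, the planes $v\in\mathcal H$, and three coordinate agents $\alpha\in\underline3$. Insert a rank-one edge $(s,v)$ whenever $s\notin\mathcal S_v$, and a rank-one edge $(\alpha,v)$ whenever $\alpha\in J_v$. Denote their channel vectors by $a_{sv}$ and $a_{\alpha v}$.

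Join each plane agent to the hub with rank $d-1$. Join each point agent to the hub so that it has $d$ channels in total, and each coordinate agent so that it has $d+1$. The required ranks lie between $0$ and $d$, and edges of rank zero are omitted. The graph is connected.

**Steady states.** Take generic weights and translate a steady state so that $x_o=0$. Let $u_v\ne0$ be the generalized cross product of the $d-1$ channel vectors on $(o,v)$. That edge imposes $x_v=\phi_vu_v$ for a scalar $\phi_v$.

The $d+1$ channel vectors at a coordinate agent $\alpha$ satisfy one linear relation, up to scale. Take its coefficients to be the signed maximal minors, which are all nonzero, and let $\mu_{\alpha v}$ be the coefficient of $a_{\alpha v}$. The constraints at $\alpha$ can be solved for $x_\alpha$ exactly when
$$
\sum_v\Gamma_{\alpha v}\phi_v=0,\qquad
\Gamma_{\alpha v}=\begin{cases}\mu_{\alpha v}\,a_{\alpha v}^\top u_v,&\alpha\in J_v,\\0,&\alpha\notin J_v.\end{cases}
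$$

The matrix $\Gamma$ is polynomial in the channel vectors, and every normal matrix occurs. To see this, fix generic channel vectors at the coordinate agents. For each $v$, the at most three vectors $a_{\alpha v}$ are independent, while $u_v$ can be any vector of $\mathbb R^d$. Generic weights therefore give a generic normal matrix. It has rank $3$, because all three singleton patterns occur.

The $d$ channel vectors at a point agent $s$ form a basis. They impose no condition on $\phi$, and they determine
$$
x_s=\sum_{v:\ s\notin\mathcal S_v}\phi_v\,g_{sv}. \tag{15}
$$
Here $g_{sv}$ is the dual basis vector corresponding to $a_{sv}$, multiplied by the nonzero scalar $a_{sv}^\top u_v$. The dual bases at different point agents can be chosen arbitrarily and independently. Hence the $d$ vectors $g_{sv}$ generically form a basis of $\mathbb R^d$. The steady states of the group are exactly (15) with $\phi\in\mathbf{null}(\Gamma)$.

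**Agreement directions.** For $\xi\in\mathbb R^d$, define $\beta_s\in\mathbb R^{\mathcal H}$ by $[\beta_s]_v=\xi^\top g_{sv}$ if $s\notin\mathcal S_v$, and $[\beta_s]_v=0$ otherwise. This identifies $\mathbb R^d$ with the space of all families $(\beta_s)$ having these zeros. By (15), $\xi^\top x_s=\beta_s^\top\phi$. Hence $\xi\in\mathbb V_{\mathcal S}$ if and only if
$$
\beta_s-\beta_{s_0}=\Gamma^\top y_s,\qquad s\in\mathcal S, \tag{16}
$$
for some $y_s\in\mathbb R^3$. The vectors $y_s$ are unique, and $y_{s_0}=0$.

For $s\in\mathcal S_v$, entry $v$ of (16) reads $\gamma_v^\top y_s=-[\beta_{s_0}]_v$. Thus $(y_s)\in\mathbb Y(\Gamma)$. Conversely, given $(y_s)\in\mathbb Y(\Gamma)$, let $h_v$ be the common value of $\gamma_v^\top y_s$ on $\mathcal S_v$. Then $[\beta_s]_v=\gamma_v^\top y_s-h_v$ is the unique solution of (16) with the required zeros. So $\mathbb V_{\mathcal S}\cong\mathbb Y(\Gamma)$. With Lemma 6, this proves the first assertion and reduces SDIT to the group problem.

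**Reverse reduction.** Given a graph, ranks and a nonempty group, compute the set $\mathcal B_0$ of channels in a maximum packing, and fix $s_0\in\mathcal S$. Generically, the matrices $a_bw_b^\top$, $b\in\mathcal B_0$, form a basis of $\mathbb K^\perp$. Then $\mathbb V_{\mathcal S}$ is isomorphic to the solution space of
$$
\xi w_{ss_0}^\top=\sum_{b\in\mathcal B_0}c_{bs}\,a_bw_b^\top,\qquad s\in\mathcal S,
$$
in the unknowns $\xi$ and $c_{bs}$. The coefficient matrix has polynomial size, with entries $0$, $\pm1$ and $\pm[a_b]_\alpha$. Make it square by appending zero rows if it is wide, or columns of new variables if it is tall. The resulting determinant vanishes identically exactly when the system generically has a nonzero solution. ∎

**Remark 3.** Kabanets and Impagliazzo [15] proved that if SDIT lies in NP, then either NEXP has no polynomial-size Boolean circuits or the permanent has no polynomial-size arithmetic formulas. By Theorem 3, any characterization of generic group agreement by certificates checkable in polynomial time would establish this alternative. For agreement of all agents, the spanning tree in Theorem 1 is such a certificate.

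## V. Concluding Remarks

For generic weights of prescribed ranks on a connected undirected graph, the number of dimensions on which the agents fail to agree is the length of a minimum spanning tree, capped at $d$. This gives a necessary and sufficient graph condition for generic subspace consensus, a polynomial-time test, and the least total rank needed for a given amount of generic agreement. The same argument covers channels confined to a chain of subspaces. For a prescribed group of agents and unbounded $d$, the question is equivalent to symbolic determinant identity testing.

The formulas assume that different channels vary independently. Correlated weights, such as bearings derived from one configuration, may lie in the exceptional set. The reduction in Theorem 3 lets $d$ grow, so it leaves open whether group agreement has a combinatorial characterization in each fixed dimension.
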